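# HOW FAST A MISTAKE FADES: DECAY LAWS FOR INFLUENCE IN A SCALAR FEEDBACK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the logistic feedback model of mistake influence, a scalar state averages past binary outputs, and a mistake shifts the initial state. For harmonic step sizes, the influence $\Delta_n$ is known to vanish at feedback strength $\beta\le2$ and to persist at $\beta>2$. We prove two-sided decay laws for every nonincreasing schedule with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Up to explicit errors, $-\log\Delta_n$ equals $(1-\beta/2)\sum_{k<n}\alpha_k$ for $0<\beta<2$, $\mu(0)\sum_{k<n}\alpha_k^{3/2}$ for $\beta=2$, and $K\sum_{k<n}\alpha_ke^{-W/\alpha_k}$ for $\beta>2$, and we identify $\mu(0)$, $K$, and $W$. The error at $\beta=2$ dominates when steps shrink quickly, and further estimates cover all schedules $a(n+n_0)^{-\gamma}$ with $0<\gamma\le1$. These reveal a second transition at $\gamma=2/3$, where the decay exponent is determined by an eigenvalue of a quartic diffusion. For harmonic steps, we establish up to constant factors a scaling form predicted for nonlinear Pólya urns. For logarithmic steps, the persistence threshold exceeds 2, and we find its critical exponents. All results concern the scalar model.

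## 1 INTRODUCTION

An agent that conditions on its earlier outputs can carry a mistake long after the original text has gone. The study [1] measures this effect by the difference between two continuations, one keeping the mistake and one correcting it. Its Theorem 2.6 locates a threshold in a logistic feedback model with steps $\alpha_n=c_0/(n+n_0)$. The difference is $O(n^{-c_0(1-\beta/2)})$ for $\beta<2$, tends to zero for $\beta=2$, and stays bounded away from zero for $\beta>2$.

That theorem gives no lower bound below the threshold and no rate at the threshold. It also fixes the schedule, which specifies how much weight the agent gives to recent outputs. Since [1] shows that eventual fading alone says little about recovery time, we ask:

*How much influence is left after $n$ decisions, and how does the answer depend on feedback strength and on the weighting of the past?*

The difficulty is that influence is a small difference between two probabilities of order one. Convergence or confinement of a single continuation does not determine it. Errors must be controlled relative to the difference itself, over arbitrarily long times.

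The answer has three parts. Below the threshold, the linearized drift sets the rate. At the threshold, a cubic drift competes with noise, and the schedule decides which prevails. Above it, influence is lost when a rare transition brings both continuations to the same stable state.

**Contributions.** Theorem 2.1 gives upper and lower bounds in all three regimes for nonincreasing schedules with vanishing steps and divergent sum. Theorem 2.2 extends the supercritical law to smooth increasing responses with two nondegenerate stable states, without symmetry. Theorem 3.1 determines the order of influence uniformly across the threshold for the schedule of [1]. Theorem 3.2 exhibits the second transition, and Corollary 3.3 treats logarithmic schedules.

### 1.1 Related Works

**Influence and nonlinear urns.** The model, its order-preserving coupling, and the use of a prefix of opposite outputs come from [1]. Almost sure limits of such processes belong to urn theory and stochastic approximation [8, 3]. Mori and Hisakado [16] proposed a scaling law for the correlation with the first draw of a nonlinear urn. Nakayama and Mori [17] computed its scaling function by passing to a diffusion and expanding in the noise, and checked it numerically. Theorem 3.1 proves their form, up to constant factors, for the discrete logistic process.

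**Critical dynamics.** Quartic diffusions and the time-scale exponent $3/2$ are familiar from critical mean-field models [5, 13]. Karatapanis [10] found a step-size threshold for convergence to a degenerate saddle, which reflects the same balance between drift and noise as our exponent $2/3$. We study a degenerate attracting point and the rate at which the initial state is forgotten. Our use of positive test functions for the differentiated dynamics follows the idea behind the spectral-gap estimates of Chen and Wang [4].

**Annealing and rare transitions.** Kushner [12] studied logarithmic gains through large deviations, and Azizian et al. [2] obtained the exponential order of hitting times for constant-step stochastic gradient descent. Hajek [7] gave a series criterion for simulated annealing. Monmarché [15] proved an Eyring–Kramers formula and a criterion with a polynomial prefactor for a one-dimensional velocity jump process. Our persistence criterion is of this type, but it follows from a law for the size of the influence at every time. The exponential ansatz in Appendix D is the classical WKB ansatz for jump processes [14, 6], which we turn into subsolutions and supersolutions. Stopping two copies when their order reverses is the order-mixing argument of [9].

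## 2 THEORY

### 2.1 MODEL AND CONVENTIONS

Let $p:[-1,1]\to(0,1)$ be smooth with $p'>0$. The state follows

$$U_{n+1}=(1-\alpha_n)U_n+\alpha_nV_{n+1},\qquad \Pr(V_{n+1}=1\mid\mathcal F_n)=p(U_n),\qquad V_{n+1}\in\{-1,1\}.\tag{2.1}$$

Two continuations start at deterministic states $-1\le U_0^0<U_0^1\le1$. Their *influence* is

$$\Delta_n=\mathrm Ep(U_n^1)-\mathrm Ep(U_n^0).$$

The *logistic response* is $p(u)=1/(1+e^{-\beta u})$ with $\beta>0$. The case $\beta=0$ has no influence and is omitted.

Throughout, the schedule is deterministic and satisfies

$$1>\alpha_0\ge\alpha_1\ge\cdots>0,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty.\tag{2.2}$$

Put $t_n=1+\sum_{k<n}\alpha_k$, $m(u)=2p(u)-1$, and $b(u)=m(u)-u$. Under $\mathrm E_u$, let $Z=V-u$, where $V=1$ with probability $p(u)$ and $V=-1$ otherwise. Thus $\mathrm E_uZ=b(u)$.

The notation $X\asymp Y$ means $cY\le X\le CY$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the response, schedule, and initial states, but never on $n$.

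### 2.2 THE CONSTANTS IN THE DECAY LAWS

**The critical eigenvalue.** For $\nu\ge0$, let $\mu(\nu)$ be the smallest positive eigenvalue of

$$-\frac12\frac{d^2}{dx^2}-\Big(\nu x-\frac{x^3}3\Big)\frac d{dx}\qquad\text{in }L^2\big(e^{\nu x^2-x^4/6}dx\big).\tag{2.3}$$

**The transition rates.** Call $p$ *bistable* if $b$ has exactly three zeros $r_-<z<r_+$, all simple. For $|u|<1$, define

$$F(u,\theta)=\mathrm E_u\int_0^Ze^{\theta t}\,dt.$$

We have $F_\theta>0$, $F(u,0)=b(u)$, and $F\to\pm\infty$ as $\theta\to\pm\infty$. Hence $F(u,\theta(u))=0$ defines a smooth function $\theta(u)$ whose sign is opposite to that of $b(u)$. Set

$$S(u)=\int_z^u\theta(y)\,dy,\qquad A(u)=\exp\Big(-\frac12\int_z^u\theta'(y)\frac{F_{\theta\theta}}{F_\theta}(y,\theta(y))\,dy\Big),$$

and

$$W_\pm=-S(r_\pm)>0,\qquad K_\pm=\frac{A(r_\pm)}{2\pi}\sqrt{\frac{1-r_\pm^2}{1-z^2}\,b'(z)\,|b'(r_\pm)|},\qquad \lambda_\pm(\alpha)=K_\pm\alpha e^{-W_\pm/\alpha}.\tag{2.4}$$

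For $\beta>2$, the logistic drift $\tanh(\beta u/2)-u$ is odd, is strictly concave on $[0,1]$, and has positive slope at zero. The response is therefore bistable and symmetric. In this case write $W=W(\beta)=W_\pm$ and $K=K(\beta)=2K_\pm$.

### 2.3 HOW FAST INFLUENCE FADES

**Theorem 2.1 (Logistic decay laws).** *Consider the logistic response and any schedule satisfying (2.2).*

*(i) If $0<\beta<2$, then*

$$\log\Delta_n=-\Big(1-\frac\beta2\Big)\sum_{k<n}\alpha_k+O\Big(1+\sum_{k<n}\alpha_k^2\Big).\tag{2.5}$$

*(ii) If $\beta=2$, then*

$$\log\Delta_n=-\mu(0)\sum_{k<n}\alpha_k^{3/2}+O\Big(1+\log\frac1{\alpha_n}+\sum_{k<n}\alpha_k^2\Big).\tag{2.6}$$

*Moreover, $\Delta_n=O(t_n^{-1/2})$, and $\Delta_n\asymp t_n^{-1/2}$ whenever $\sum_n\alpha_n^2t_n<\infty$.*

*(iii) If $\beta>2$, then*

$$\log\Delta_n=-K\sum_{k<n}\alpha_ke^{-W/\alpha_k}+O\Big(1+\sum_{k<n}\alpha_k^2e^{-W/\alpha_k}\Big).\tag{2.7}$$

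*In particular, $\liminf\Delta_n>0$ if $\beta>2$ and $\sum_n\alpha_ne^{-W/\alpha_n}<\infty$. In every other case $\Delta_n\to0$.*

**Where the three rates come from.** For $\beta<2$, a change of coordinate makes the drift linear, so the mean gap contracts at a known rate. For $\beta=2$, drift and noise balance at distance $\alpha^{1/4}$ from zero and on a time scale of $\alpha^{-3/2}$ steps. The derivative of an eigenfunction of (2.3) then measures the gap. For $\beta>2$, the continuations can occupy different stable states until one of them moves. Appendices A–C prove (i) and (ii). Part (iii) is a case of the next theorem. The final assertion follows from the three parts because $\alpha_n\to0$ and $t_n\to\infty$.

### 2.4 RESPONSES WITHOUT SYMMETRY

**Theorem 2.2 (Bistable decay law).** *Let $p$ be bistable, assume (2.2), and put $\lambda=\lambda_++\lambda_-$. Then*

$$\log\Delta_n=-\sum_{k<n}\lambda(\alpha_k)+O\Big(1+\sum_{k<n}\alpha_k\lambda(\alpha_k)\Big).\tag{2.8}$$

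*If $p$ depends smoothly on a parameter, the error bound is locally uniform in that parameter.*

*Proof sketch.* Divide time into blocks with nearly constant step size and short remaining stretches. In a block of length $L$, the continuations change stable state with probabilities close to $L\lambda_+$ and $L\lambda_-$. Under the shared coupling, avoiding both events gives a lower bound. Two independent copies near the same stable state soon reverse their order, which gives a matching upper bound. The short stretches cost only a constant factor. Appendix D contains the proof. □

When $W_+\ne W_-$, the smaller barrier controls the leading term, however stable the other state may be.

## 3 THREE FAMILIES OF SCHEDULES

In each family, $n_0$ is large enough that $0<\alpha_0<1$, and the response is logistic.

### 3.1 Harmonic steps across the threshold

**Theorem 3.1 (Uniform scaling form).** *Let $\alpha_n=c_0/(n+n_0)$. Uniformly in $n\ge0$ and in $\beta$ in any compact subset of $(0,\infty)$,*

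$$\Delta_n\asymp\Big(\frac{\beta-2}{1-e^{-(\beta-2)t_n}}\Big)^{1/2},\tag{3.1}$$

*where the right side is read as $t_n^{-1/2}$ at $\beta=2$.*

Appendix B gives the proof. Since $t_n=c_0\log n+O(1)$, the transition window is $|\beta-2|=O(1/\log n)$. Table 1 lists the consequences.

Table 1: Influence under harmonic steps.

| Regime | Theorem 2.6 of [1] | Theorem 3.1 |
|---|---|---|
| $0<\beta<2$ | $O(n^{-c_0(1-\beta/2)})$ | $\asymp n^{-c_0(1-\beta/2)}$ |
| $\beta=2$ | tends to zero | $\asymp(\log n)^{-1/2}$ |
| $\beta>2$ | positive lower limit | lower and upper limits $\asymp\sqrt{\beta-2}$ as $\beta\downarrow2$ |

### 3.2 Power-law steps and a second transition

**Theorem 3.2 (Transition at exponent $2/3$).** *Let $\beta=2$ and $\alpha_n=a(n+n_0)^{-\gamma}$, with $a>0$ and $0<\gamma\le1$. As $n\to\infty$:*

*(i) If $2/3<\gamma<1$, then $\Delta_n\asymp n^{-(1-\gamma)/2}$. If $\gamma=1$, then $\Delta_n\asymp(\log n)^{-1/2}$.*

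*(ii) If $\gamma=2/3$, then*

$$\Delta_n\asymp n^{-\kappa},\qquad \kappa=\frac16+a^{3/2}\mu\Big(\frac1{6a^{3/2}}\Big).\tag{3.2}$$

*(iii) If $\gamma<2/3$, then*

$$-\log\Delta_n\sim\frac{\mu(0)a^{3/2}}{1-3\gamma/2}\,n^{1-3\gamma/2}.$$

Parts (i) and (iii) follow from Theorem 2.1(ii), since $\sum\alpha_n^2t_n$ converges exactly when $\gamma>2/3$. Appendix C.4 proves (ii).

For $\gamma>2/3$, the noiseless recursion gives the correct order. For $\gamma<2/3$, noise erases influence faster than every power of $n$. Both behaviors occur among square-summable schedules.

### 3.3 Logarithmic steps and a displaced threshold

**Corollary 3.3.** *Let $\alpha_n=a/\log(n+n_0)$ with $a>0$. There is a unique $\beta_a>2$ with $W(\beta_a)=a$, and influence persists exactly when $\beta>\beta_a$. Put $\kappa_a=aK(\beta_a)$.*

*(i) If $2<\beta<\beta_a$, then $-\log\Delta_n\sim\dfrac{aK\,n^{1-W/a}}{(1-W/a)\log n}$.*

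*(ii) If $\beta=\beta_a$, then $\Delta_n\asymp(\log n)^{-\kappa_a}$ as $n\to\infty$.*

*(iii) As $\beta\downarrow\beta_a$, both $\liminf_n\Delta_n$ and $\limsup_n\Delta_n$ are $\asymp(\beta-\beta_a)^{\kappa_a}$.*

Appendix E gives the proof. The exponent $1/2$ in Table 1 is replaced by $\kappa_a$, which involves the transition prefactor and cannot be read from the barrier alone.

## 4 DISCUSSION AND LIMITATIONS

Recovery in this model depends on the schedule as well as the feedback strength. At fixed $\beta=2$, power-law schedules produce logarithmic, polynomial, and stretched-exponential decay. At fixed $\beta>2$, a sufficiently slow schedule removes persistence.

We do not identify the multiplicative constants in the order estimates. At $\beta=2$, formula (2.6) determines the leading term when $\log(1/\alpha_n)=o(\sum_{k<n}\alpha_k^{3/2})$. Some schedules satisfy neither this condition nor $\sum\alpha_n^2t_n<\infty$. Among these, we obtain the exact order only in the case of Theorem 3.2(ii). Nonmonotone schedules and responses with more than two stable states are not treated. The proofs use a scalar state and an increasing response, and they make no prediction about a particular language model.

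## A COUPLING AND SUBCRITICAL FEEDBACK

### A.1 ORDER AND SEPARATION

Write $P_\alpha f(u)=\mathrm E_uf(u+\alpha Z)$. Unless stated otherwise, the continuations share independent uniform variables, and each outputs $1$ when the current uniform is at most its response. Then

$$U_{n+1}^1-U_{n+1}^0\ge(1-\alpha_n)(U_n^1-U_n^0).$$

Order is preserved, so $P_\alpha$ preserves nondecreasing functions. With $d_n=\mathrm E(U_n^1-U_n^0)$, we have

$$\Delta_n\asymp d_n,\qquad d_0\prod_{k<n}(1-\alpha_k)\le d_n\le2.\tag{A.1}$$

It therefore suffices to prove each estimate after a fixed time $N$. In particular, steps may be assumed small.

The *separating prefix* of length $N$ is the event that the upper continuation outputs $1$ and the lower outputs $-1$ at each of the first $N$ decisions. It has positive probability, since each conditional probability is $p(U_k^1)-p(U_k^0)>0$. On this event the states lie within $2\prod_{k<N}(1-\alpha_k)$ of $1$ and $-1$, and this distance tends to zero as $N\to\infty$.

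### A.2 TEST FUNCTIONS FOR THE GAP

For smooth $g$, define

$$\langle g\rangle_n=\mathrm E\int_{U_n^0}^{U_n^1}g(u)\,du,\qquad Q_\alpha g=(P_\alpha f)'\quad\text{where }f'=g.$$

The functional $\langle\cdot\rangle_n$ is monotone, $\langle1\rangle_n=d_n$, and the Markov property gives

$$\langle g\rangle_{n+1}=\langle Q_{\alpha_n}g\rangle_n.\tag{A.2}$$

Let $v(u)=\mathrm E_uZ^2=1-2um(u)+u^2$. Expanding $P_\alpha f$ with integral remainder and differentiating gives

$$Q_\alpha g=g+\alpha(bg)'+\frac{\alpha^2}2(vg')'+O\Big(\alpha^3\max_{|y-u|\le2\alpha}\big(|g''(y)|+|g'''(y)|\big)\Big).\tag{A.3}$$

### A.3 PROOF OF THEOREM 2.1(i)

For the logistic response, put $\varepsilon=b'(0)=\beta/2-1$. If $\varepsilon<0$, the only zero of $b$ is the simple zero at the origin. Hence

$$g(u)=\exp\int_0^u\frac{\varepsilon-b'(y)}{b(y)}\,dy$$

is smooth and positive on $[-1,1]$, and $(bg)'=\varepsilon g$. By (A.3), $Q_\alpha g=(1+\varepsilon\alpha+O(\alpha^2))g$. Thus, for large $n$,

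$$\log\langle g\rangle_{n+1}-\log\langle g\rangle_n=\varepsilon\alpha_n+O(\alpha_n^2).$$

Summing and using $\langle g\rangle_n\asymp d_n$ proves (2.5), uniformly on compact subsets of $0<\beta<2$. □

## B COMPARISON WITH THE NOISELESS RECURSION

Here $m(u)=\tanh(\beta u/2)$. The map $T_n(y)=y+\alpha_nb(y)$ is increasing and concave on $[0,1]$, with $T_n(0)=0$. Set $y_0=1$ and $y_{n+1}=T_n(y_n)$.

### B.1 UPPER AND LOWER BOUNDS

**Lemma B.1.** *We have $d_n\le2y_n$. If $\sum_n\alpha_n^2/y_{n+1}^2<\infty$, then $d_n\ge cy_n$. The constant is uniform on compact sets of $\beta>0$ on which the series converges uniformly.*

*Proof.* The function $m'$ is even and decreases in $|u|$. Its integral over an interval of given length is largest when the interval is centered, so $m(u)-m(u')\le2m((u-u')/2)$ for $u\ge u'$. Jensen's inequality gives $d_{n+1}/2\le T_n(d_n/2)$, and the upper bound follows by induction.

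Choose $N$ so that $\sum_{k\ge N}\alpha_k^2/y_{k+1}^2\le1/64$ and the separating prefix gives $U_N^1\ge1/2$ and $U_N^0\le-1/2$. Condition on this prefix. Define

$$\rho_n=\frac{U_n^1}{y_n},\qquad M_n=\sum_{N\le k<n}\frac{\alpha_k(V^1_{k+1}-m(U_k^1))}{y_{k+1}}.$$

When $\rho_n\ge0$, monotonicity and concavity give $T_n(U_n^1)\ge\min(\rho_n,1)y_{n+1}$. Hence

$$\rho_{n+1}\ge\min(\rho_n,1)+M_{n+1}-M_n.$$

The $L^2$ maximal inequality shows that $\sup_n|M_n|\le1/4$ with probability at least $3/4$. On that event, induction gives $\rho_n\ge1/2+M_n\ge1/4$ for all $n\ge N$.

The same argument applies to $-U^0$. With conditional probability at least $1/2$, the gap is therefore at least $y_n/2$ for all $n\ge N$. It is nonnegative on all other histories. □

### B.2 THE SIZE OF THE NOISELESS STATE

Write $b(y)/y=\varepsilon-y^2\zeta(y)$. Then $\zeta\asymp1$ on $(0,1]$, uniformly on compact sets of $\beta>0$. Put $\Pi_n=\prod_{k<n}(1+\varepsilon\alpha_k)$. We have

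$$\frac{y_{n+1}}{\Pi_{n+1}}=(1-\xi_n)\frac{y_n}{\Pi_n},\qquad \xi_n=\frac{\alpha_ny_n^2\zeta(y_n)}{1+\varepsilon\alpha_n}\asymp\alpha_ny_n^2.$$

Since $y_{n+1}\ge(1-\alpha_0)y_n$, the factor $1-\xi_n$ is bounded away from zero. Consequently $(\Pi_{n+1}/y_{n+1})^2-(\Pi_n/y_n)^2\asymp\alpha_n\Pi_n^2$, and

$$y_n^{-2}\asymp\Pi_n^{-2}\Big(1+\sum_{k<n}\alpha_k\Pi_k^2\Big).\tag{B.1}$$

At $\beta=2$, this says $y_n\asymp t_n^{-1/2}$. Lemma B.1 then proves the last sentence of Theorem 2.1(ii).

### B.3 PROOF OF THEOREM 3.1

For harmonic steps, $\Pi_n\asymp e^{\varepsilon t_n}$. Comparing the sum in (B.1) with an integral gives

$$y_n^{-2}\asymp\int_0^{t_n}e^{-2\varepsilon s}\,ds.$$

Thus $y_n$ is comparable to the right side of (3.1), and Lemma B.1 gives the upper bound.

If $\varepsilon\ge-1/(4c_0)$, then $y_n^{-2}\le C(n+2)^{1/2}\log(n+2)$. The series in Lemma B.1 converges uniformly, which gives the lower bound. If $\varepsilon\le-1/(4c_0)$, then $y_n\asymp e^{\varepsilon t_n}$, and the lower bound follows from the uniform form of (2.5). □

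## C CRITICAL FEEDBACK

In this appendix $b(u)=\tanh u-u$. Fix $\nu\ge0$ and write $\mu=\mu(\nu)$.

### C.1 A POSITIVE DERIVATIVE EIGENFUNCTION

**Lemma C.1.** *There is a smooth, even, positive function $G$ on $\mathbb R$ such that*

$$\tfrac12G''+\big((\nu x-x^3/3)G\big)'=-\mu G,\tag{C.1}$$

*with $G(x)\asymp(1+|x|)^{-3}$ and $|G^{(j)}(x)|\le C(1+|x|)^{-j}G(x)$ for $j\le3$.*

*Proof.* Let $Y(x)=x^4/6-\nu x^2$. On the continuous functions on $[0,\infty]$, consider the positive operator

$$\mathcal K\phi(x)=2\int_0^x\int_y^\infty e^{Y(y)-Y(s)}\phi(s)\,ds\,dy.$$

The bound $|(\mathcal K\phi)'(x)|\le C\|\phi\|_\infty(1+x)^{-3}$ makes $\mathcal K$ compact. Its spectral radius is positive, because $\mathcal K\phi_0\ge c\phi_0$ for a nonzero $\phi_0\ge0$ supported in $[1,2]$.

The Krein–Rutman theorem [11] states that a compact positive operator on such a space, with positive spectral radius, has a nonnegative eigenvector for that radius. We obtain a bounded $\phi=\tilde\mu\mathcal K\phi$ with $\tilde\mu>0$, $\phi(0)=0$, and $\phi'>0$. Its odd extension is an eigenfunction of (2.3) with exactly one zero. Sturm's oscillation theorem identifies $\tilde\mu$ with $\mu$. The function $G=\phi'$ satisfies (C.1).

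For large $x$, put $x_t=Y^{-1}(Y(x)+t)\ge x$. A change of variable gives

$$G(x)=2\mu\int_0^\infty e^{-t}\,(\phi/Y')(x_t)\,dt.$$

In particular, $G(x)\sim2\mu\phi(\infty)/Y'(x)\asymp x^{-3}$.

The operator $\mathcal D=(Y')^{-1}d/dx$ commutes with composition by $x\mapsto x_t$. Suppose $\phi^{(i)}=O(x^{-i})$ for $i\le j$, as holds for $j=0$. Then $\mathcal D^i(\phi/Y')=O(x^{-3-4i})$ for $i\le j$, and the integral gives the same bound for $\mathcal D^iG$. Hence $G^{(j)}=(Y'\mathcal D)^jG=O(x^{-3-j})$. This also supplies the hypothesis for $j+1$. □

### C.2 ONE STEP

The function $\chi(u)=-u^3/(3b(u))$ is smooth, even, and positive, with $\chi(0)=1$. Put

$$\ell=\alpha^{1/4},\qquad x=u/\ell,\qquad \varrho=(\ell^2+u^2)^{1/2},\qquad J(x)=xG'(x)/G(x).$$

By Lemma C.1, $J$ and $xJ'$ are bounded. For a constant $B>0$, define

$$g_\alpha^\pm(u)=G(x)\chi(u)\varrho^{\pm B\ell^2}.$$

Since $\ell^2\log\varrho$ is bounded, $g_\alpha^\pm\asymp(1+|u|/\ell)^{-3}$.

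**Lemma C.2.** *For a sufficiently large fixed $B$ and all small $\alpha$, uniformly on $[-1,1]$,*

$$\frac{Q_\alpha g_\alpha^+}{g_\alpha^+}\le e^{-\alpha^{3/2}(\mu+\nu+\nu J(x))+C\alpha^2},\qquad \frac{Q_\alpha g_\alpha^-}{g_\alpha^-}\ge e^{-\alpha^{3/2}(\mu+\nu+\nu J(x))-C\alpha^2}.$$

*Proof.* Write $g=g_\alpha^\pm$. By (C.1),

$$H(x):=\frac{(-x^3G/3)'}G=-\mu-\nu-\nu J-\frac{G''}{2G},$$

and this function is bounded. Using $b\chi=-u^3/3$ and $1/\chi=1+O(u^2)$, we obtain

$$\frac{\alpha(bg)'}g=\alpha^{3/2}\Big(H(x)+O(u^2)\pm B\frac{ub(u)}{\varrho^2}\Big),$$

where the $O(u^2)$ term does not depend on $B$.

The factor $h=\chi\varrho^{\pm B\ell^2}$ satisfies $h'/h=O_B(|u|)$, $h''/h=O_B(1)$, and $h'''/h=O_B(1/\varrho)$. Lemma C.1 therefore gives $|g^{(j)}|\le C_B\varrho^{-j}g$ for $j\le3$. Since $v=1+O(u^2)$ and $v'=O(|u|)$,

$$\frac{\alpha^2(vg')'}{2g}=\alpha^{3/2}\frac{G''}{2G}+O_B(\alpha^2).$$

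The values of $g$ within distance $2\alpha$ are comparable. The remainder in (A.3), divided by $g$, is thus $O_B(\alpha^3\ell^{-3})=O_B(\alpha^2)$.

Finally,

$$-\frac{ub(u)}{\varrho^2}\ge\frac{cu^4}{u^2+\ell^2}\ge c(u^2-\ell^2).$$

For large $B$, the signed term dominates the $O(u^2)$ term in the required direction, at a cost $O_B(\alpha^{3/2}\ell^2)=O_B(\alpha^2)$. Adding the terms of (A.3) and using $1+s=e^{s+O(s^2)}$ proves the lemma. □

### C.3 CHANGING THE STEP SIZE

Let $\ell_n=\alpha_n^{1/4}$ and $\delta_n=\log(\ell_{n-1}/\ell_n)$. The derivative of $\ell^2\log\varrho$ with respect to $\ell$ is bounded. Together with the bounds on $J$ and $xJ'$, this gives

$$\log\frac{g^\pm_{\alpha_n}(u)}{g^\pm_{\alpha_{n-1}}(u)}=\nu\alpha_n^{3/2}J(u/\ell_n)+O\big(|\delta_n-\nu\alpha_n^{3/2}|+\alpha_n^3+\ell_{n-1}-\ell_n\big).$$

Combine this with Lemma C.2. The terms containing $J$ cancel, leaving a bound for $Q_{\alpha_n}g^\pm_{\alpha_n}/g^\pm_{\alpha_{n-1}}$ that is independent of $u$.

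By (A.2), we can iterate the upper bound for $\langle g^+_{\alpha_{n-1}}\rangle_n$ and the lower bound for $\langle g^-_{\alpha_{n-1}}\rangle_n$. Both quantities are comparable to

$$e_n=\big\langle(1+|u|/\ell_{n-1})^{-3}\big\rangle_n.$$

The differences $\ell_{n-1}-\ell_n$ are summable, so

$$\log e_n=-(\mu+\nu)\sum_{k<n}\alpha_k^{3/2}+O\Big(1+\sum_{1\le k<n}\big(\alpha_k^2+|\delta_k-\nu\alpha_k^{3/2}|\big)\Big).\tag{C.2}$$

Take $\nu=0$. Monotonicity of the schedule gives $\sum_{1\le k<n}|\delta_k|\le\frac14\log(1/\alpha_n)$. Also $c\alpha_n^{3/4}d_n\le e_n\le d_n$. These facts prove (2.6). □

### C.4 PROOF OF THEOREM 3.2(ii)

For $\gamma=2/3$, take $\nu=1/(6a^{3/2})$. Then $\delta_n-\nu\alpha_n^{3/2}=O(n^{-2})$, and $\sum\alpha_n^2<\infty$. Equation (C.2) gives $e_n\asymp n^{-\kappa}$, hence $d_n\ge cn^{-\kappa}$.

For the upper bound, use the identity $d_{n+1}=d_n+\alpha_n\langle b'\rangle_n$. For each fixed $M>0$,

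$$b'(u)=-\tanh^2u\le-\frac{u^2}2\le-M\ell_n^2+C_M\ell_n^2(1+|u|/\ell_{n-1})^{-3}.$$

The last inequality follows by considering separately whether $u^2\ge2M\ell_n^2$. Choose $Ma^{3/2}=\kappa+1$. Then

$$d_{n+1}\le\Big(1-\frac{\kappa+1}{n+n_0}\Big)d_n+C(n+n_0)^{-\kappa-1}.$$

Since $(1+1/s)^{-\kappa}\ge1-\kappa/s$, induction from a sufficiently large time gives $d_n\le C'(n+n_0)^{-\kappa}$. □

## D PROOF OF THE BISTABLE DECAY LAW

Throughout this appendix $\alpha$ is sufficiently small. The reflection $u\mapsto-u$, with response $1-p(-u)$, exchanges the two stable states and their constants in (2.4).

### D.1 LOCALIZATION

Choose a smooth function $0<\rho\le1$ with $\int_{r_-}^{r_+}\rho b=0$. A multiple of $e^{su}$ works for a suitable $s$, because $b$ is negative on $(r_-,z)$ and positive on $(z,r_+)$. Put

$$\omega(u)=-\int_{r_-}^u\rho b.$$

Then $\omega\ge0$, its only zeros are $r_\pm$, and $\omega''(z)<0$.

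Fix $\delta>0$ so small that, for $i=2,3$, the set $\{\omega\le i\delta\}$ consists of two disjoint intervals $J_i^\pm\subset(-1,1)$ containing $r_\pm$, on which $b'<0$. Write $x_i^+=\min J_i^+$ and $x_i^-=\max J_i^-$.

**Lemma D.1.** *(a) After at least $\alpha^{-3}$ steps with sizes in $[\alpha/2,\alpha]$, we have $\Pr(\omega(U)>2\delta)\le e^{-c/\alpha}$, from any starting state.*

*(b) Starting in $J_2^\pm$ at a sufficiently large time $k$, the probability of leaving $J_3^\pm$ by time $n>k$ is at most $C\sum_{k\le j<n}e^{-\delta/\alpha_j}$.*

*Proof.* Let $h=e^{\omega/\alpha}$, $\eta\in[\alpha/2,\alpha]$, and $s=\eta/\alpha$. Taylor's theorem gives

$$\frac{P_\eta h}h=\mathrm E_u\exp\Big(-s\rho bZ+\tfrac12s^2\alpha\,\omega''(\tilde u)Z^2\Big),\qquad|\tilde u-u|\le2\alpha.$$

Hoeffding's lemma yields $\mathrm E_ue^{-s\rho bZ}\le e^{-\rho b^2/4}$. In a fixed neighborhood of $z$, the second term in the exponent is at most $-c\alpha$, since $|Z|\ge1-|u|$. On the rest of $\{\omega\ge\delta\}$, that term is $O(\alpha)$ and $b^2\ge c$. On $\{\omega\le\delta\}$ we have $P_\eta h\le Ce^{\delta/\alpha}$. Therefore

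$$P_\eta h\le e^{-c\alpha}h+Ce^{\delta/\alpha}.\tag{D.1}$$

After at least $\alpha^{-3}$ steps, iteration gives $\mathrm Eh(U)\le C\alpha^{-1}e^{\delta/\alpha}$. Markov's inequality proves (a).

For (b), put $H_j=\min\{1,e^{(\omega(U_j)-3\delta)/\alpha_j}\}$. At a fixed state, this expression does not increase when the step size decreases. Thus (D.1) gives

$$\mathrm E[H_{j+1}\mid\mathcal F_j]\le H_j+Ce^{-2\delta/\alpha_j}.$$

Initially $H_k\le e^{-\delta/\alpha_k}$. Steps are too small to jump between $J_3^+$ and $J_3^-$, so $H_j=1$ at the exit time. Optional stopping proves (b). □

### D.2 THE PROBABILITY OF CHANGING STATE

**Lemma D.2.** *Run $L$ steps with sizes in $[\alpha-\alpha^3,\alpha]$, starting at or above $x_3^+$. Let $q$ be the probability of reaching $[-1,x_2^-]$, and write $\lambda_+=\lambda_+(\alpha)$. Then*

$$q\le L\lambda_+(1+C\alpha)+e^{-c/\alpha}.\tag{D.2}$$

*If $L\ge\alpha^{-4}$ and $L\lambda_+\le\alpha$, then also*

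$$q\ge L\lambda_+(1-C\alpha)-e^{-c/\alpha}.\tag{D.3}$$

*The reflected statements hold with $\lambda_-$.*

*Proof.* Put $R=\max J_3^+$. The following expansions take place on a fixed compact subinterval of $(-1,1)$ containing $[x_2^-,R]$ in its interior.

*Step 1: a signed approximate harmonic function.* For $\iota\in\{-1,1\}$, let

$$g(u)=A(u)\exp\big(S(u)/\alpha+\iota B\alpha u\big),\qquad\psi=A'/A.$$

For $\eta\in[\alpha-\alpha^3,\alpha]$ and $|t|\le2$,

$$\frac{g(u+\eta t)}{g(u)}=e^{\theta t}\Big[1+\alpha\big(\psi t+\tfrac12\theta't^2\big)+\iota B\alpha^2t+O(\alpha^2)\Big].$$

The error constant is independent of $B$ when $B\alpha\le1$. Integrate over $t$ from $0$ to $Z$ and take expectations. The first two orders are $F$ and $\psi F_\theta+\frac12\theta'F_{\theta\theta}$, which vanish by the definitions of $\theta$ and $A$. For a large fixed $B$, it follows that

$$\mathrm E_u\int_0^Z\frac{g(u+\eta t)}{g(u)}\,dt=\iota B\alpha^2F_\theta+O(\alpha^2)\quad\text{has sign }\iota.\tag{D.4}$$

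*Step 2: a constant source.* Define the smooth positive function

$$w(u)=\mathrm E_u\int_0^Z\!\int_0^te^{\theta(u)(t-s)}\,ds\,dt.$$

The double integral is positive for either sign of $Z$. For $u\le R$, set

$$I(u)=\int_u^R\frac{dy}{g(y)w(y)},\qquad\Phi(u)=\int_{x_2^-}^ug(y)I(y)\,dy.$$

For $u>R$, set $I(u)=0$ and $\Phi(u)=\Phi(R)$. For $x_2^-\le u\le R+2\alpha$, we have the exact identity

$$P_\eta\Phi(u)-\Phi(u)=\eta I(u)\,\mathrm E_u\!\int_0^Z\!g(u+\eta t)\,dt-\eta^2\,\mathrm E_u\!\int_0^Z\!\!\int_0^t\frac{g(u+\eta t)\mathbf 1_{\{u+\eta s<R\}}}{g(u+\eta s)w(u+\eta s)}\,ds\,dt.$$

By (D.4), the first term is zero or has sign $\iota$. The last expectation is nonnegative and equals $1+O(\alpha)$ if the indicator is removed. The indicator is one when $u<R-2\alpha$, and the left side vanishes when $u>R+2\alpha$. Hence, for all $u\ge x_2^-$,

$$\begin{aligned}P_\eta\Phi-\Phi&\ge-\alpha^2(1+C\alpha)&&\text{if }\iota=1,\\ P_\eta\Phi-\Phi&\le-\alpha^2(1-C\alpha)\mathbf 1_{\{u<R-2\alpha\}}&&\text{if }\iota=-1.\end{aligned}\tag{D.5}$$

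*Step 3: normalization.* We have

$$\Phi(R)=\iint_{x_2^-<y<y'<R}\frac{g(y)}{g(y')w(y')}\,dy\,dy'.$$

On this triangle, $S(y)-S(y')$ has its unique maximum $W_+$ at $(z,r_+)$, because $\theta$ is negative exactly on $(z,r_+)$. Implicit differentiation gives $\theta'(u)=-2b'(u)/(1-u^2)$ at each zero of $b$. Also $w(r_+)=(1-r_+^2)/2$. Laplace's method now yields

$$\Phi(R)=\frac{2\pi\alpha\,e^{W_+/\alpha}\,(1+O(\alpha))}{A(r_+)w(r_+)\sqrt{|\theta'(z)|\theta'(r_+)}}=\frac{\alpha^2}{\lambda_+}(1+O(\alpha)).$$

The parts of the integral with $y$ bounded away from $z$ are exponentially smaller. Thus $\varphi=\Phi/\Phi(R)$ satisfies $\varphi\le1$ and

$$\varphi\ge1-e^{-c/\alpha}\ \text{ on }[x_3^+,1],\qquad -e^{-c/\alpha}\le\varphi\le0\ \text{ on }[x_2^--2\alpha,x_2^-].$$

*Step 4: stopping.* Start the clock at zero, and let $\tau$ be the entrance time into $[-1,x_2^-]$. For $\iota=1$, optional stopping and (D.5) give

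$$1-q\ge\mathrm E\varphi(U_{\tau\wedge L})\ge1-e^{-c/\alpha}-L\lambda_+(1+C\alpha).$$

This proves (D.2). Under the additional assumptions, it also shows $q\le C\alpha$.

For $\iota=-1$, the event $\{\tau>L,\ \omega(U_L)\le2\delta\}$ forces $U_L\in J_2^+$. Lemma D.1(a) and (D.5) therefore give

$$1-q-Ce^{-c/\alpha}\le\mathrm E\varphi(U_{\tau\wedge L})\le1-\lambda_+(1-C\alpha)\sum_{j<L}\Pr(\tau>j,\ U_j<R-2\alpha).$$

For $j\ge\alpha^{-3}$, the summand is at least $1-q-e^{-c/\alpha}$, again by Lemma D.1(a). Since $L\ge\alpha^{-4}$, the sum is at least $L(1-C\alpha)$. This proves (D.3), after decreasing $c$. □

### D.3 ONE BLOCK FOR TWO CONTINUATIONS

A *block* consists of $L\ge2\alpha^{-4}$ consecutive steps with sizes in $[\alpha-\alpha^3,\alpha]$ and with $\Gamma:=L\lambda(\alpha)\le\alpha$. Call a pair *$i$-separated* if $U^1\ge x_i^+$ and $U^0\le x_i^-$. For nondecreasing $f$, write $\operatorname{osc}f=f(1)-f(-1)$.

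**Lemma D.3.** *(a) A pair that is 3-separated at the start of a block is 2-separated at its end with probability at least $1-\Gamma(1+C\alpha)-Ce^{-c/\alpha}$.*

*(b) The transition operator $\mathcal P$ of a block satisfies, for every nondecreasing $f$,*

$$\operatorname{osc}\mathcal Pf\le\big(1-\Gamma(1-C\alpha)+Ce^{-c/\alpha}\big)\operatorname{osc}f.$$

*Proof.* If the upper continuation ends below $x_2^+$, it has either reached $[-1,x_2^-]$ or ended with $\omega>2\delta$. Apply (D.2), Lemma D.1(a), their reflections, and a union bound to obtain (a).

For (b), run independent copies $U,U'$ from $1$ and $-1$. Let $f_j$ be the function obtained by propagating $f$ backward from the end of the block to time $j$. Each $f_j$ is nondecreasing, and $f_j(U_j)-f_j(U'_j)$ is a martingale. Stopping when $U_j\le U_j'$ gives

$$\operatorname{osc}\mathcal Pf\le\Pr(U_j>U_j'\text{ for all }j\le L)\operatorname{osc}f.\tag{D.6}$$

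Put $L'=L-\lceil\alpha^{-3}\rceil$, so $L'\ge\alpha^{-4}$ and $L'\ge L(1-\alpha)$. By (D.3), $U$ reaches $[-1,x_2^-]$ by time $L'$ with probability at least $L\lambda_+(1-C\alpha)-e^{-c/\alpha}$. By the strong Markov property and the reflection of (D.2), its conditional probability of then returning to $[x_2^+,1]$ by time $L'$ is at most $C\alpha$. Lemma D.1(a) gives

$$\Pr(U_{L'}\in J_2^-)\ge L\lambda_+(1-C\alpha)-Ce^{-c/\alpha}.$$

The reflection of (D.2) and Lemma D.1(a) also give $\Pr(U'_{L'}\in J_2^-)\ge1-C\alpha$. Use independence and add the disjoint reflected event. At time $L'$, both copies lie in the same interval $J_2^\pm$ with probability at least $\Gamma(1-C\alpha)-Ce^{-c/\alpha}$.

Condition on this event, and put $X=U-U'$. While $X>0$ and both copies remain in $J_3^\pm$, the increment of $X$ has nonpositive conditional mean, because $b'<0$ there. Its conditional variance is at least $c\alpha^2$, by independence. The bounded process $5X-X^2$ therefore has conditional drift at most $-c\alpha^2$.

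The expected time until $X\le0$ or one copy exits is thus at most $C\alpha^{-2}$. This time exceeds $\lceil\alpha^{-3}\rceil$ with probability at most $C\alpha$. By Lemma D.1(b), an exit during those steps has probability at most $e^{-c/\alpha}$. The order consequently reverses by time $L$ with conditional probability at least $1-C\alpha$. Substitution in (D.6) proves (b). □

### D.4 AN ARBITRARY NONINCREASING SCHEDULE

Fix a large $N$ and let $n>N$. Partition $[N,n)$ into the intervals

$$\mathcal I_i=\{j\in[N,n):i\le\alpha_j^{-2}<i+1\}.$$

On $\mathcal I_i$, with $\alpha=i^{-1/2}$, we have $\alpha_j\in[\alpha-\alpha^3,\alpha]$ and $\lambda(\alpha_j)=\lambda(\alpha)(1+O(\alpha))$.

Call $\mathcal I_i$ *short* if it has fewer than $2i^2$ elements. Merge consecutive short intervals into maximal *gaps*. Their total cost is

$$\sum_{j\text{ in gaps}}\big(\lambda(\alpha_j)+e^{-\delta/\alpha_j}\big)\le C\sum_{i\ge\lfloor\alpha_N^{-2}\rfloor}i^2e^{-c\sqrt i}.\tag{D.7}$$

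This is as small as we wish when $N$ is large.

Any other interval is a single block if $|\mathcal I_i|\lambda(\alpha)\le\alpha$. Otherwise, divide it into pieces of nearly equal length with $\alpha/4\le\Gamma\le\alpha$. These pieces are blocks, because $\lambda(\alpha)$ is exponentially small.

For the divided intervals, $e^{-c/\alpha}\le C\alpha\Gamma$. For the undivided ones, the terms $e^{-c/\alpha}$ have a bounded sum, since there is at most one for each $i$. Also $\Gamma^2\le\alpha\Gamma$. Taking logarithms shows that the product over all blocks of either factor in Lemma D.3 equals

$$\exp\Big(-\sum_{k<n}\lambda(\alpha_k)+O\Big(1+\sum_{k<n}\alpha_k\lambda(\alpha_k)\Big)\Big).\tag{D.8}$$

**Upper bound.** We have $\Delta_n\le\operatorname{osc}(P_{\alpha_0}\cdots P_{\alpha_{n-1}}p)$. No step increases oscillation. Applying Lemma D.3(b) to every block bounds $\Delta_n$ above by (D.8).

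**Lower bound.** For large $N$, the separating prefix makes the pair 2-separated with positive probability. A 2-separated pair is also 3-separated. By monotonicity and Lemma D.1(b), a gap takes a 2-separated pair to a 3-separated pair except with probability at most $C\sum e^{-\delta/\alpha_j}$, summed over that gap. By (D.7), the product of the success probabilities of all gaps is at least $1/2$.

Each block restores 2-separation with the probability in Lemma D.3(a), and two gaps are never adjacent. The Markov property therefore bounds the probability of 3-separation at time $n$ below by a constant times (D.8). On this event $U_n^1-U_n^0\ge x_3^+-x_3^->0$, and elsewhere the difference is nonnegative. Equation (A.1) completes the proof of (2.8).

In a smooth family of bistable responses, the simple zeros and all the functions above vary smoothly with the parameter. The same $\delta$, $B$, and $N$, and the same constants in the estimates, can be used in a sufficiently small parameter neighborhood. This proves local uniformity. □

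## E LOGARITHMIC SCHEDULES

We first show that $W$ is a smooth increasing bijection from $(2,\infty)$ to $(0,\infty)$ with $W'>0$. For $0<u<1$,

$$\partial_\beta F=(\partial_\beta p)\int_{-1-u}^{1-u}e^{\theta t}\,dt>0,$$

so $\partial_\beta\theta(u)<0$. Since $\theta(r_+)=0$,

$$W'(\beta)=-\int_0^{r_+}\partial_\beta\theta(u)\,du>0.$$

As $\beta\downarrow2$, we have $r_+\to0$ and hence $W\to0$. As $\beta\to\infty$, for fixed $u\in(0,1)$ and fixed $\theta$, the value $F(u,\theta)$ tends to $\int_0^{1-u}e^{\theta t}dt>0$. Thus $\theta(u)\to-\infty$, and Fatou's lemma gives $W\to\infty$. This establishes the existence and uniqueness of $\beta_a$.

For the schedule of Corollary 3.3, the main sum in (2.7) is

$$aK\sum_{k<n}\frac{(k+n_0)^{-W/a}}{\log(k+n_0)}.\tag{E.1}$$

It stays bounded exactly when $W>a$, which gives the threshold. If $W<a$, comparison with an integral proves (i), since the error in (2.7) is of smaller order.

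If $W\ge a$, that error is bounded, locally uniformly in $\beta$, because $\sum_{k\ge2}1/(k\log^2k)<\infty$. At $W=a$, expression (E.1) equals $\kappa_a\log\log n+O(1)$, proving (ii).

Finally, put $s=W/a-1$. As $\beta\downarrow\beta_a$, we have $s\asymp\beta-\beta_a$, $K(\beta)=K(\beta_a)+O(s)$, and

$$\sum_{k\ge0}\frac{(k+n_0)^{-1-s}}{\log(k+n_0)}=\log\frac1s+O(1).$$

The limit of (E.1) is therefore $\kappa_a\log(1/s)+O(1)$, which proves (iii). □
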